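# Rate-Preserving Sketches for Massive MIMO via Correlated Antenna Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A massive MIMO channel with $K$ single-antenna users can be sketched by keeping a few of its antennas and rescaling them. The usual requirement is a spectral approximation of the Gram matrix to accuracy $\varepsilon$, for which $O(K/\varepsilon^2)$ antennas suffice. We ask how many are needed if only the achievable rates must be preserved, at every signal-to-noise ratio and up to a factor $e^{\pm\varepsilon}$ in power. For the capacity region, $K\ge2$ and $0<\varepsilon\le1$, we prove that the worst-case answer is $\Theta(\min\{K\sqrt{\log K}/\varepsilon,\ K/\varepsilon^2,\ K^2\})$. Equivalently, this many reweighted columns preserve every principal minor of the Gram matrix, the minors of order $s$ to within $e^{\pm\varepsilon s}$. A sketch of this order of size also preserves the sum-rate of regularized zero-forcing on the full user set to within $\varepsilon$ nats per user. In contrast, the rate region of linear beamforming requires $\Theta(\min\{K/\varepsilon^2,K^2\})$ antennas in the worst case. The sketches are computed by a randomized polynomial-time algorithm.

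**Index Terms**—Massive MIMO, capacity region, regularized zero-forcing beamforming, sketching method, discrepancy.

## I. Introduction

Large antenna arrays let a base station serve many users at once, but they also enlarge the matrices on which scheduling, power control and beamforming operate. Two kinds of performance are of interest. The capacity region, which is attained by dirty paper coding [2], [3], is the ultimate limit. Linear schemes such as regularized zero-forcing (RZF) [4] are the practical choice.

Choi, Jiang, Shi, Liu and Letaief [1] brought sampling-and-rescaling matrices to this setting. Following [5], they sample $O(\varepsilon^{-2}K\log K)$ columns of the channel matrix to approximate its Gram matrix spectrally. They use the result as a preconditioner for RZF and assess the outcome by its sum-rate. Their sketch is itself a channel, with the same users and fewer antennas. This suggests a question: *how many antennas must a sketch keep in order to support the same rates as the whole array?*

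The best general answer that we know of is $O(K/\varepsilon^2)$, which follows from the spectral sparsification theorem of Batson, Spielman and Srivastava [6]; see [7] for a recent treatment. Antenna selection without rescaling has guarantees of another kind, with gaps that depend on the array size [8]. Some weaker goals are known to cost less than spectral approximation:

- Durfee, Peebles, Peng and Rao [9] preserve a single determinant of a graph Laplacian by sampling.
- Magen and Zouzias [10] preserve all volumes up to a given order, but with dense Gaussian projections that mix the coordinates.
- For a graph on $n$ vertices, a fixed Laplacian quadratic form can be sketched with size $n\,\mathrm{polylog}(n)/\varepsilon$ [11], [12]. The closest work to ours is that of Lau, Wang and Zhou [13], who obtain such sketches of unweighted graphs from a discrepancy walk.

A capacity region involves an arbitrary complex matrix and $2^K$ nonlinear constraints, so these results do not apply to it.

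In this paper, we determine the worst-case sketch size up to absolute constants. For the capacity region it is
$$\Theta\big(\min\{K\sqrt{\log K}/\varepsilon,\ K/\varepsilon^2,\ K^2\}\big).$$
This improves on both the spectral bound and the exact bound $K^2$ when $\sqrt{\log K}/K\ll\varepsilon\ll1/\sqrt{\log K}$, and the factor $\sqrt{\log K}$ cannot be removed. For linear beamforming no such improvement is possible. Thus the optimal nonlinear scheme is easier to sketch than its linear substitute. Our lower bounds use constructed rank-deficient channels and arbitrarily high signal-to-noise ratio (SNR), and make no claim about typical fading.

The upper bound builds on known tools. We use a randomized form of the barrier walk of Reis and Rothvoss [14], Pesenti and Vladu [15], and [13]. As in Bansal, Jiang and Meka [16], we keep the walk away from the large eigenspace of the Gram matrix of the summands. To our knowledge, the resulting guarantee for all minors is new, as is its matching lower bound.

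### A. Outline

Sec. II states the problem and reduces the capacity region to principal minors. Sec. III constructs the sketch and analyzes its error. Secs. IV and V determine the optimal sizes for the capacity region and for linear beamforming. Sec. VI concludes.

### B. Notation

The Euclidean and operator norms are written $\|\cdot\|_2$, the Frobenius norm $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$. For a set $T$ of users, $H_T$ consists of the rows of $H$ in $T$, and $G_T$ is the principal submatrix of $G$ on $T$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## II. System Model and Problem Statement

### A. System Model

A base station with $M$ antennas and total power $P$ serves $K$ single-antenna users. The channel $H\in\mathbb C^{K\times M}$ has rows $h_k^{\mathsf H}$ and is known perfectly. The noise is complex Gaussian with unit variance. Put $G=HH^{\mathsf H}$.

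By [2] and the duality of [3], the capacity region $\mathcal C(H,P)$ is the set of $(R_1,\dots,R_K)\ge0$ for which some $D=\operatorname{diag}(p_1,\dots,p_K)\succeq0$ with $\operatorname{tr}D\le P$ satisfies
$$\sum_{k\in T}R_k\le\log\det(I+D_TG_T)\qquad\text{for all }T.\tag{1}$$

### B. Linear and Regularized Zero-Forcing Beamforming

A beamforming matrix $W=[w_1,\dots,w_K]$ gives
$$\mathsf{SINR}_k(W)=\frac{|h_k^{\mathsf H}w_k|^2}{1+\sum_{j\ne k}|h_k^{\mathsf H}w_j|^2}.$$
The linear region $\mathcal B(H,P)\subseteq\mathcal C(H,P)$ consists of the tuples with $0\le R_k\le\log(1+\mathsf{SINR}_k(W))$ for some $W$ with $\|W\|_F^2\le P$.

As in [1], the RZF beamformer is $H^{\mathsf H}(G+\lambda I)^{-1}$ with $\lambda=K/P$, scaled to power $P$. Its sum-rate depends only on $G$ and $P$. We denote it by $R(G,P)$, with $R(0,P)=0$. Accordingly, $R(G_T,P)$ is the RZF sum-rate when only $T$ is scheduled.

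### C. The Sketch Size Problem

A *sampling-and-rescaling matrix* $S\in\mathbb R^{M\times L}$ has one nonzero entry in each column. Then $SS^{\mathsf T}=\operatorname{diag}(\omega)$, where the antenna weights $\omega_m\ge0$ have at most $L$ nonzero values. All such weights arise in this way. The sketched channel is $HS$, with Gram matrix $\widetilde G=H\operatorname{diag}(\omega)H^{\mathsf H}$. Because of the rescaling, $HS$ is a smaller model of $H$ rather than a subarray operated at the same radiated power.

**Definition 1.** $S$ is an *$\varepsilon$-capacity sketch* of $H$ if
$$\mathcal C(H,e^{-\varepsilon}P)\subseteq\mathcal C(HS,P)\subseteq\mathcal C(H,e^{\varepsilon}P)\qquad\text{for all }P>0.$$
It is an *$\varepsilon$-beamforming sketch* if the same holds with $\mathcal B$ in place of $\mathcal C$. Let $L_{\rm cap}(K,\varepsilon)$ and $L_{\rm lin}(K,\varepsilon)$ be the least $L$ such that every $K$-user channel, with any $M$, has the respective sketch with at most $L$ columns.

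**Lemma 1.** *$S$ is an $\varepsilon$-capacity sketch if and only if*
$$e^{-\varepsilon|T|}\det G_T\le\det\widetilde G_T\le e^{\varepsilon|T|}\det G_T\qquad\text{for all }T.\tag{2}$$

*Proof.* We have
$$\det(I+D_TG_T)=\sum_{J\subseteq T}\det G_J\prod_{k\in J}p_k.$$
Hence (2) places $\det(I+D_T\widetilde G_T)$ between the two values $\det(I+e^{\pm\varepsilon}D_TG_T)$, which gives both inclusions.

Conversely, (1) defines a polymatroid for each $D$. The largest value of $\sum_{k\in T}R_k$ on $\mathcal C(H,P)$ is therefore $c_T(P)=\max_D\log\det(I+D_TG_T)$. By the expansion and the AM–GM inequality,
$$P^{-|T|}e^{c_T(P)}\to|T|^{-|T|}\det G_T\qquad\text{as }P\to\infty.$$
The inclusions now give (2). ∎

Independent sampling has error of order at least $\sqrt{K/L}$ even for single users. Take $H=[I_K,\dots,I_K]$. Draw $L$ antennas independently from any positive distribution and rescale them without bias, as in [1]. The antennas of some user $k$ have total probability at most $1/K$. By the Cauchy–Schwarz inequality, $\widetilde G_{kk}/G_{kk}$ then has variance at least $(K-1)/L$. We therefore choose the weights in a correlated way.

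## III. Correlated Sampling for Rate-Preserving Sketches

### A. Partial Reweighting Algorithm

Let $U=[u_1,\dots,u_N]\in\mathbb C^{r\times N}$ satisfy $UU^{\mathsf H}=I_r$, with $N\ge8$. For $x\in\mathbb R^N$ define
$$\Theta(x)=\sum_mx_mu_mu_m^{\mathsf H},\qquad\text{so that}\qquad\|\Theta(x)\|_2\le\max_m|x_m|.$$
We seek weights $1+x_m$, many of them zero, with $\Theta(x)$ small. Two devices guide the search.

The first is a subspace. At most $N/8$ indices have $\|u_m\|_2^2>8r/N$. On the other coordinates, the quadratic form $\|\Theta(x)\|_F^2$ has trace $\sum\|u_m\|_2^4\le8r^2/N$. So at most $N/8$ of its eigenvalues exceed $(8r/N)^2$. This gives a subspace $\mathcal F\subseteq\mathbb R^N$ of codimension at most $N/4$ with
$$\|\Theta(x)\|_F\le\frac{8r}N\|x\|_2\qquad\text{for }x\in\mathcal F.\tag{3}$$

The second is a potential. Put $Y(x)=\Theta(x)\oplus(-\Theta(x))$ and
$$\Phi(x)=\min_{\mu>\|\Theta(x)\|_2}\Big\{\mu+\frac1N\operatorname{tr}(\mu I-Y(x))^{-1}\Big\}.$$
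Then $\Phi(x)\ge\|\Theta(x)\|_2$ and $\Phi(0)=2\sqrt{2r/N}$. At the minimizing $\mu$, the resolvent $X=(\mu I-Y(x))^{-1}=X_+\oplus X_-$ satisfies $\operatorname{tr}X^2=N$. Hence $\|X\|_2\le\sqrt N$ and $\operatorname{tr}X\le\sqrt{2rN}$.

Call $m$ *heavy* if $u_m^{\mathsf H}(X_++X_-)u_m>8\sqrt{2r/N}$. These quantities sum to $\operatorname{tr}X$, so at most $N/8$ indices are heavy. Put $\delta=1/(2N)$, and call $m$ *frozen* if $|x_m|\ge1-\delta$.

> **Algorithm 1: Partial reweighting**
>
> 1. Set $x=0$.
> 2. While fewer than $N/4$ indices are frozen, do the following. Let $\mathcal V$ consist of the vectors in $\mathcal F$ that are orthogonal to $x$ and vanish on all frozen and heavy indices. Take an orthonormal basis $v_1,\dots,v_j$ of $\mathcal V$. Add to $x$ the vector $y=\delta j^{-1/2}\sum_i\pm v_i$, with independent uniform signs.
> 3. If $\|\Theta(x)\|_2>132\sqrt{2r/N}$, return to step 1.
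> 4. Round the frozen coordinates to $\pm1$. Output whichever of $x$ and $-x$ has more coordinates equal to $-1$.

**Lemma 2.** *The output lies in $[-1,1]^N$, has at least $N/8$ coordinates equal to $-1$, and satisfies $\|\Theta(x)\|_2\le C\sqrt{r/N}$. For every fixed Hermitian $Z$ and every $t>0$,*
$$\mathbb P\Big(|\operatorname{tr}Z\Theta(x)|>\frac{Cr}N\big(t\|Z\|_F+\|Z\|_*\big)\Big)\le4e^{-t^2}.\tag{4}$$

*Proof.* Counting constraints gives $j\ge N-N/4-N/4-N/8-1\ge N/4$. Each step has length $\delta$ and fixes the frozen coordinates, so $x$ stays in the cube. Each step also increases $\|x\|_2^2$ by $\delta^2$. Hence one run of step 2 takes at most $N/\delta^2$ steps.

Put $E=X^{1/2}Y(y)X^{1/2}$. Since $\|E\|_2\le\delta\sqrt N\le1/2$, we have $(I-E)^{-1}\preceq I+E+2E^2$. Keeping $\mu$ unchanged gives
$$\Phi(x+y)\le\Phi(x)+\frac1N\operatorname{tr}XE+\frac2N\operatorname{tr}XE^2.$$
The linear term has mean zero. The expression $\operatorname{tr}XE^2$ is a positive semidefinite quadratic form in $y$, with diagonal entries
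$$\sum_\pm(u_m^{\mathsf H}X_\pm^2u_m)(u_m^{\mathsf H}X_\pm u_m).$$
Over the indices that are not heavy, these entries sum to at most $8\sqrt{2r/N}\operatorname{tr}X^2=8N\sqrt{2r/N}$. The covariance of $y$ is at most $4\delta^2/N$ times the coordinate projector onto those indices. Thus each step increases $\Phi$ by at most $64(\delta^2/N)\sqrt{2r/N}$ in conditional expectation. At the end of the run, $\mathbb E\Phi\le66\sqrt{2r/N}$, so step 3 accepts with probability at least $1/2$.

By (3), on $\mathcal F$ we can write $\operatorname{tr}Z\Theta(x)=\langle a,x\rangle$ with $\|a\|_2\le(8r/N)\|Z\|_F$. Given the past, each step satisfies
$$\mathbb Ee^{\theta\langle a,y\rangle}\le\exp(2\theta^2\delta^2\|a\|_2^2/N)\qquad\text{for all real }\theta.$$
At the end of a run, therefore, $\mathbb Ee^{\theta\langle a,x\rangle}\le\exp(2\theta^2\|a\|_2^2)$, and
$$\mathbb P\big(|\langle a,x\rangle|>\sqrt8\,t\|a\|_2\big)\le2e^{-t^2}.$$
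Conditioning on acceptance at most doubles this probability. Rounding changes $\Theta(x)$ by at most $\delta\le r/N$ in operator norm, and a global sign change affects none of the bounds. ∎

The matrix $\Theta(x)$ has norm $O(\sqrt{r/N})$, but by (4) each fixed normalized linear functional of it is only $O(r/N)$. Rates benefit from the second bound.

### B. Sketch Construction and Error Analysis

> **Algorithm 2: Rate-preserving sketch**
>
> **Input:** a channel $H$ of rank $r$ and a size $L$.
>
> 1. By Carathéodory's theorem for cones, choose weights on at most $r^2$ antennas that reproduce $G$ exactly.
> 2. While $N>L$ weights are nonzero, write the current $K\times N$ sketched channel as $AU$, where $UU^{\mathsf H}=I_r$. Run Algorithm 1 on $U$ and multiply the weights by $1+x_m$.
> 3. Output the corresponding $S$.

For RZF we need the following estimate, whose constants depend on neither the channel nor the SNR.

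**Lemma 3.** *Let $A\in\mathbb C^{K\times r}$ be nonzero, with $r\le K$. For each $P>0$ there is a Hermitian $Z_P$ with $\|Z_P\|_*\le C$ such that*
$$\big|R(A(I+\Theta)A^{\mathsf H},P)-R(AA^{\mathsf H},P)-K\operatorname{tr}Z_P\Theta\big|\le CK\|\Theta\|_2^2$$
*for all Hermitian $\Theta$ with $\|\Theta\|_2\le1/2$. The set $\{Z_P:P>0\}$ contains a $(1/K)$-net in nuclear norm with at most $CK^5$ elements.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. Let $K\ge2$, let $H$ have rank $r\ge1$, and let $L\ge C_0r$. The output of Algorithm 2 has at most $L$ columns and satisfies*

*(i) $e^{-\eta}G\preceq\widetilde G\preceq e^\eta G$, with $\eta=C\sqrt{r/L}$.*

*With probability at least $1-1/K$ it also satisfies, for $\varepsilon=Cr\sqrt{\log K}/L$:*

*(ii) $S$ is an $\varepsilon$-capacity sketch of $H$;*

*(iii) $|R(\widetilde G,P)-R(G,P)|\le\varepsilon K$ for all $P>0$.*

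*Proof.* A round replaces the Gram matrix $AA^{\mathsf H}$ by $A(I+\Theta)A^{\mathsf H}$. For large $C_0$ we have $\|\Theta\|_2\le1/2$, so the rank remains $r$. The number of antennas falls by a factor of at least $8/7$ per round. Hence there are at most $1+15\log K$ rounds, and their sizes $N_i>L$ satisfy
$$\sum_i\frac r{N_i}\le\frac{8r}L,\qquad\sum_i\sqrt{\frac r{N_i}}\le16\sqrt{\frac rL}.\tag{5}$$
Lemma 2 and the second sum give (i).

Fix a round and condition on the earlier ones. If the rows in $T$ are dependent, both determinants in (2) vanish. Otherwise, let $Q$ have as columns an orthonormal basis of the range of $A_T^{\mathsf H}$, and put $s=|T|$. The round multiplies the minor on $T$ by $\det(I+Q^{\mathsf H}\Theta Q)$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$,
$$\big|\log\det(I+Q^{\mathsf H}\Theta Q)-\operatorname{tr}QQ^{\mathsf H}\Theta\big|\le s\|\Theta\|_2^2\le Csr/N.$$

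The projector $QQ^{\mathsf H}$ has Frobenius norm $\sqrt s$ and nuclear norm $s$, and there are at most $K^s$ sets of size $s$. Apply (4) to each such projector with $t=C\sqrt{s\log K}$. Apply it also to each element of the net in Lemma 3, with $t=C\sqrt{\log K}$. For large $C$, all these bounds hold except with probability $K^{-5}$.

When they hold, each log-minor of order $s$ changes by at most $Cs(r/N)\sqrt{\log K}$. Passing from the net to an arbitrary $Z_P$ costs at most $\|\Theta\|_2/K\le r/N$, because $N\le r^2\le rK$. So the RZF sum-rate changes by at most $CK(r/N)\sqrt{\log K}$, for all $P$ at once.

The total failure probability is at most $(1+15\log K)K^{-5}\le1/K$. Summing the errors by (5) and using Lemma 1 proves (ii) and (iii). ∎

Part (i) has the order of the known bound [6]. It shows that, for $L/r$ large enough, $S\oplus S$ also meets the subspace embedding condition imposed in [1] on the real form of the channel. The same sketch can thus serve as the preconditioner there.

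### C. Time Complexity

Each of the $O(\log K)$ rounds takes at most two runs on average, and each run takes at most $4N^3\le4K^6$ steps. The algorithm never enumerates the user sets or the net. It therefore uses an expected polynomial number of standard real linear-algebra and scalar root-finding operations. This is much more than one RZF computation costs: our results concern the size of the sketch, not faster precoding.

## IV. The Optimal Sketch Size for the Capacity Region

**Theorem 2.** *For $K\ge2$ and $0<\varepsilon\le1$,*
$$L_{\rm cap}(K,\varepsilon)\asymp\min\Big\{\frac{K\sqrt{\log K}}\varepsilon,\ \frac K{\varepsilon^2},\ K^2\Big\}.$$

The lower bound uses $e^{O(s)}$ auxiliary users that are shared by many groups of $2s$ ordinary users. Scheduling suitable auxiliary users makes a principal minor measure an almost arbitrary subspace within a group. The sketch must then be accurate in nuclear norm on every group. We can afford $s$ of order $\log K$, which produces the factor $\sqrt{\log K}$.

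*Proof.* The three upper bounds follow, respectively, from Theorem 1(ii), from Theorem 1(i) with Lemma 1, and from step 1 of Algorithm 2. We prove the lower bound in four steps.

*Step 1: The channel.* Let $s,b\ge1$, let $d\ge2s$ be a multiple of $s$, and put $q=2s$. Take the sign matrix $\Sigma\in\{\pm1\}^{s\times s}$ of Lemma 4 and the set $\mathcal Z\subset\mathbb R^q$ of Lemma 5, both in Appendix A.

Consider $b$ disjoint complete bipartite graphs with $d$ vertices on each side. Split each side into groups of $s$ vertices. A *tile* consists of a left group and a right group of the same graph. The tiles partition the $bd^2$ edges. Give the edges of every tile the sign pattern $\Sigma$.

Let $F$ have one column $e_u+\Sigma_{uv}e_v$ for each edge $uv$, and denote its rows by $f_v$. Label the vertices of each left group by $\pi(v)=1,\dots,s$ and those of each right group by $\pi(v)=s+1,\dots,q$. For the vertex set $J$ of any tile, ordered by $\pi$,
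$$\Gamma:=F_JF_J^{\mathsf T}=\begin{bmatrix}dI&\Sigma\\\Sigma^{\mathsf T}&dI\end{bmatrix},\qquad\frac d2I\preceq\Gamma\preceq\frac{3d}2I.$$

The channel has $q$ auxiliary antennas, followed by one antenna per edge. With $t^2=6d/\varepsilon$, its rows are
$$(e_i^{\mathsf T},0),\qquad(0,f_v),\qquad(te_{\pi(v)}^{\mathsf T},f_v),\qquad(z^{\mathsf T}\Gamma^{-1/2},0),$$
for $1\le i\le q$, all vertices $v$, and all $z\in\mathcal Z$. There are $q+4bd+|\mathcal Z|$ users.

*Step 2: Minors measure subspaces.* Fix an $\varepsilon$-capacity sketch and a tile $J$. Let $\Omega$ be the diagonal matrix of auxiliary weights, and let $\widetilde\Gamma$ be the weighted Gram matrix of $F_J$. Apply (2) to single users of the first two types. This gives $e^{-\varepsilon}I\preceq\Omega\preceq e^\varepsilon I$ and bounds the diagonal entries of $\widetilde\Gamma$ by $ed$. Since $\widetilde\Gamma$ is diagonally dominant, $\widetilde\Gamma\preceq6dI$.

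Choose $j$ independent vectors in $\mathcal Z$, and let $Z$ have the corresponding rows $z^{\mathsf T}\Gamma^{-1/2}$. Let $T$ consist of these $j$ users and the $q$ users of the third type in the tile. A row operation of determinant one gives
$$H_T=\begin{bmatrix}tI&F_J\\Z&0\end{bmatrix}\longrightarrow\begin{bmatrix}tI&F_J\\0&-ZF_J/t\end{bmatrix}.$$
These rows are independent, so (2) forces $Z\widetilde\Gamma Z^{\mathsf T}\succ0$. Taking a Schur complement,
$$\det\widetilde G_T=t^{2q-2j}\det(Z\widetilde\Gamma Z^{\mathsf T})\det(\Omega+t^{-2}\Xi),\qquad0\preceq\Xi\preceq\widetilde\Gamma.$$
The last factor lies in $[e^{-\varepsilon q},e^{2\varepsilon q}]$. For the original channel the same formula holds, with last factor in $[1,e^{\varepsilon q}]$.

Put $B=\Gamma^{-1/2}\widetilde\Gamma\Gamma^{-1/2}$, and let $Q$ have as columns an orthonormal basis of the span of the chosen vectors. Since $|T|\le2q$, (2) yields
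$$\big|\log\det(Q^{\mathsf T}BQ)\big|=\left|\log\frac{\det Z\widetilde\Gamma Z^{\mathsf T}}{\det Z\Gamma Z^{\mathsf T}}\right|\le4\varepsilon q.\tag{6}$$

*Step 3: Every tile keeps a quarter of its edges.* By Lemma 5, $\mathcal Z$ spans $\mathbb R^q$. The case $j=q$ of (6) shows that $B\succ0$ and $|\operatorname{tr}\log B|\le4\varepsilon q$. In general,
$$\operatorname{tr}(QQ^{\mathsf T}\log B)\le\log\det(Q^{\mathsf T}BQ).$$
To see this, choose the basis to diagonalize $Q^{\mathsf T}BQ$ and apply Jensen's inequality to each basis vector.

Let $\Pi$ project onto the positive eigenspace of $\log B$, and put $\Lambda=\|\log B\|_*$. Lemma 5 supplies $Q$ with $\|\Pi-QQ^{\mathsf T}\|_2\le1/4$. Hence $\operatorname{tr}(\Pi\log B)\le4\varepsilon q+\Lambda/4$, and
$$\Lambda=2\operatorname{tr}(\Pi\log B)-\operatorname{tr}\log B\le12\varepsilon q+\Lambda/2.$$
Thus $\Lambda\le48\varepsilon s$. The eigenvalues $\mu$ of $B$ lie in $(0,12]$, where $|\mu-1|\le12|\log\mu|$. Consequently,
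$$\|\Gamma-\widetilde\Gamma\|_*\le\frac{3d}2\cdot12\Lambda\le864\,d\varepsilon s.$$

The off-diagonal block of $\Gamma-\widetilde\Gamma$ has entries $(1-\omega_{uv})\Sigma_{uv}$, so it agrees with $\Sigma$ at every discarded edge. Suppose that $d\le c_1\sqrt s/\varepsilon$, where $c_1=c_0/900$ and $c_0$ is the constant of Lemma 4. Then this block has nuclear norm less than $c_0s^{3/2}$. By Lemma 4, fewer than three quarters of the edges of the tile are discarded. Summing over the tiles gives $L\ge bd^2/4$.

*Step 4: The parameters.* Let $\kappa=\min\{\sqrt{\log K}/\varepsilon,\varepsilon^{-2},K\}$. The channel $I_K$ needs $K$ antennas, so we may assume that $\kappa$ exceeds a large absolute constant. Set
$$s=\lfloor c_2\min\{\log K,\varepsilon^{-2}\}\rfloor\ge1,\qquad d_0=\min\{c_1\sqrt s/\varepsilon,\ K/8\}.$$
Here $c_2\le c_1^2/4$ is an absolute constant small enough that $q+|\mathcal Z|\le K/2$. Then $d_0\ge2s$ and $d_0\asymp\kappa$.

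Let $d$ be the largest multiple of $s$ not exceeding $d_0$, and let $b=\lfloor K/(8d)\rfloor$. The channel has at most $K$ users, and we repeat users to reach exactly $K$. It requires $L\ge bd^2/4\ge Kd_0/128\ge cK\kappa$ antennas. ∎

## V. The Optimal Sketch Size for Linear Beamforming

Theorem 1(iii) treats RZF on the full user set. The saving disappears when every schedule must be preserved.

**Theorem 3.** *For $K\ge2$ and $0<\varepsilon\le1$,*
$$L_{\rm lin}(K,\varepsilon)\asymp\min\{K/\varepsilon^2,\ K^2\}.$$
*The same order of size is necessary and sufficient, in the worst case, for*
$$|R(\widetilde G_T,P)-R(G_T,P)|\le\varepsilon|T|\qquad\text{for all nonempty }T\text{ and all }P>0.\tag{7}$$

The lower bound encodes cuts in zero-forcing gains, and then uses the cut sparsification obstruction on small complete bipartite graphs, in the spirit of [11].

*Proof.* Size $K^2$ reproduces $G$ exactly. Theorem 1(i) gives $e^{-\varepsilon}G\preceq\widetilde G\preceq e^\varepsilon G$ with $O(K/\varepsilon^2)$ antennas. In that case $HS=HX$ and $H=HSX'$ for some matrices $X,X'$ of squared operator norm at most $e^\varepsilon$. These matrices transfer beamformers in both directions, which gives the inclusions. After reducing $\varepsilon$ by a constant factor, Lemma 3 applied to each $G_T$ gives (7).

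For the lower bound, put
$$d=\lfloor\min\{1/(108\varepsilon^2),K/9\}\rfloor.$$
If $d=0$, the channel $I_K$ suffices. Otherwise let $b=\lfloor K/(9d)\rfloor$. Take the graph of Sec. IV with all signs positive. It has $n=2bd$ vertices and $m=bd^2$ edges. Use $n$ auxiliary antennas and the $4n+1\le K$ users
$$(e_v^{\mathsf T},0),\qquad(0,f_v),\qquad(te_v^{\mathsf T},\pm f_v),\qquad(t\mathbf 1^{\mathsf T},0),$$
repeating users as needed. The large number $t$ is fixed below.

Consider an $\varepsilon$-beamforming sketch, or a sketch satisfying (7). For a set $T$ with independent rows, let $\gamma_k=1/(G_T^{-1})_{kk}$, the squared distance of row $k$ from the span of the others. By Lemma 6, the rows of $T$ remain independent in the sketch. Moreover, the geometric mean of the $\gamma_k$ (for a beamforming sketch) or their harmonic mean (under (7)) is preserved to within $e^{\pm\varepsilon}$. Single users show that the auxiliary weights $\omega_v$ are at least $e^{-1}$ and that the edge weights $\omega_{uv}$ are at most $ed$.

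For $\xi\in\{\pm1\}^n$, let $T_\xi$ consist of $(t\mathbf 1^{\mathsf T},0)$ and the users $(te_v^{\mathsf T},\xi_vf_v)$. Define
$$V_\omega(\xi)=\sum_{uv}\omega_{uv}(\xi_u+\xi_v)^2.$$
Combine these rows with coefficient $-\alpha$ on the first and $\alpha+\beta_v$ on the others. The weighted squared norm of the result is
$$t^2\sum_v\omega_v|\beta_v|^2+\sum_{uv}\omega_{uv}\big|(\alpha+\beta_u)\xi_u+(\alpha+\beta_v)\xi_v\big|^2.$$
The sketched gain $\widetilde\gamma_k$ is the minimum of this expression when the coefficient of user $k$ has modulus one. The choice $\alpha=1$, $\beta=0$ gives $V_\omega(\xi)$. At the minimum, therefore, $\|\beta\|_2=O(1/t)$ and $|\alpha|=1+O(1/t)$. It follows that
$$\widetilde\gamma_k=V_\omega(\xi)+O(1/t)\qquad\text{for every }k\in T_\xi,$$
with implied constants depending only on $n$. The same holds for the original channel, where $\omega=\mathbf 1$.

If $V_{\mathbf 1}(\xi)=0$, then $V_\omega(\xi)=0$. Otherwise the rows of $T_\xi$ are independent, and we can compare the means of the gains. Fixing $t$ large in terms of $n$ and $\varepsilon$, we obtain in both cases
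$$|V_\omega(\xi)-V_{\mathbf 1}(\xi)|\le2\varepsilon V_{\mathbf 1}(\xi)+2\varepsilon m.$$
Let $\xi'$ be $\xi$ with all right-hand signs reversed. Then $V_{\mathbf 1}(\xi)+V_{\mathbf 1}(\xi')=4m$. Subtracting the two estimates gives
$$\Big|\sum_{uv}(\omega_{uv}-1)\xi_u\xi_v\Big|\le3\varepsilon m\qquad\text{for all }\xi.$$

Let $z_u\le d$ count the discarded edges at the left vertex $u$. Choose the right-hand signs uniformly at random, and then the left-hand signs optimally. Khintchine's inequality $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt3$ gives
$$3\varepsilon m\ge\sum_u\sqrt{z_u/3}\ge\frac1{\sqrt{3d}}\sum_uz_u.$$
By the choice of $d$, at most $m/2$ edges are discarded. Hence $L\ge bd^2/2\ge Kd/36$. ∎

## VI. Conclusion

We determined, up to absolute constants, how many rescaled antennas are needed in the worst case to reproduce the rates of a channel with $K$ single-antenna users at every SNR. The capacity region needs $\min\{K\sqrt{\log K}/\varepsilon,K/\varepsilon^2,K^2\}$, and this order also suffices for the RZF sum-rate of the full user set. The linear beamforming region, and RZF over all schedules, need $\min\{K/\varepsilon^2,K^2\}$. Whether the smaller sketches can be computed as quickly as independent samples remains open.

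## Appendix A: Minor Results

We use two standard facts.

- *Contraction* [17]. If $\phi$ is 1-Lipschitz, $\mathcal X$ is a bounded set of real vectors, and the $\epsilon_i$ are independent uniform signs, then $\mathbb E\sup_{x\in\mathcal X}\sum_i\epsilon_i\phi(x_i)\le\mathbb E\sup_{x\in\mathcal X}\sum_i\epsilon_ix_i$.
- *Random matrix norm* [18, Thm. 4.4.5]. A matrix with at most $q$ rows and columns, whose entries are independent, centered and bounded by $a$, has expected operator norm at most $Ca\sqrt q$.

The next lemma is a form of the Rademacher bound for the nuclear norm ball [19].

**Lemma 4.** *There is an absolute $c_0>0$ such that, for every $s\ge1$, some $\Sigma\in\{\pm1\}^{s\times s}$ has the following property. Every real matrix $X$ that agrees with $\Sigma$ in at least $3s^2/4$ entries satisfies $\|X\|_*\ge c_0s^{3/2}$.*

*Proof.* Let $\phi$ truncate to $[-1,1]$, and let $\Sigma$ be uniformly random. By the two facts,
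$$\mathbb E\sup_{\|X\|_*\le c_0s^{3/2}}\sum_{u,v}\Sigma_{uv}\phi(X_{uv})\le c_0s^{3/2}\,\mathbb E\|\Sigma\|_2\le Cc_0s^2.$$
For small $c_0$, some $\Sigma$ makes the supremum less than $s^2/2$. A matrix agreeing with $\Sigma$ in three quarters of the entries makes the sum at least $s^2/2$. ∎

**Lemma 5.** *For every $q\ge1$ there is $\mathcal Z\subset\mathbb R^q$ with $|\mathcal Z|\le e^{Cq}$ and the following property. For every orthogonal projector $\Pi$ on $\mathbb R^q$, there are $\operatorname{rank}\Pi$ independent vectors in $\mathcal Z$ whose span has orthogonal projector $\Pi'$ with $\|\Pi-\Pi'\|_2\le1/4$.*

*Proof.* Let $\mathcal Z$ consist of the points of $(\alpha/\sqrt q)\mathbb Z^q$ of norm at most 2, where $\alpha$ is a small absolute constant. Comparing volumes gives $|\mathcal Z|\le(C/\alpha)^q$.

Let the columns of $Q$ be an orthonormal basis of the range of $\Pi$. Round each entry independently and without bias to a neighboring grid point. The error matrix $E$ satisfies $\mathbb E\|E\|_2\le C\alpha\le1/4$, so some outcome has $\|E\|_2\le1/4$. The columns of $Q+E$ are then independent and belong to $\mathcal Z$. Also $\|(I-\Pi')\Pi\|_2\le\|E\|_2$. For projectors of equal rank, the left side equals $\|\Pi-\Pi'\|_2$. ∎

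The following expansions are standard for zero-forcing; see [20].

**Lemma 6.** *Let $s=|T|$. If $G_T\succ0$ and $\gamma_k=1/(G_T^{-1})_{kk}$, then, as $P\to\infty$,*
$$\max_{\mathcal B(H,P)}\sum_{k\in T}R_k=\sum_{k\in T}\log\frac{P\gamma_k}s+o(1),\qquad R(G_T,P)=s\log\frac P{\sum_{k\in T}\gamma_k^{-1}}+o(1).$$
*If $G_T$ is singular, both quantities are at most $(s-1)\log P+O(1)$.*

*Proof.* The singular case follows from (1). Otherwise, zero-forcing with equal powers attains the first expression.

For the reverse inequality, take optimal beamformers $W_P$ that serve only $T$. Pass to a subsequence along which $W_P/\sqrt P\to W$. Each SINR is $O(P)$, and their product is at least of order $P^s$. So each SINR is of order $P$, and the interference powers stay bounded. Thus $W$ nulls all interference within $T$, and $0<|h_k^{\mathsf H}w_k|^2\le\gamma_k\|w_k\|_2^2$. Since $\|W\|_F\le1$, the AM–GM inequality gives the bound.

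For RZF, $G_T(G_T+\lambda I)^{-1}=I+O(1/P)$, and the unnormalized beamformer has power $\operatorname{tr}G_T^{-1}+o(1)$. This gives the second expression. ∎

## Appendix B: Proof of Lemma 3

Put $G=AA^{\mathsf H}$ and $\lambda=K/P$, and define
$$E=G(G+\lambda I)^{-1},\qquad\nu=\frac1K\operatorname{tr}(E-E^2)>0.$$
The unnormalized RZF beamformer has effective channel $E$ and power $P\nu$. Let $v_k$ be the $k$th row of $E$ with $\sqrt\nu$ appended, and let $v_k'$ be $v_k$ with the entry $E_{kk}$ deleted. Then
$$R(G,P)=\sum_k\big(\log\|v_k\|_2^2-\log\|v_k'\|_2^2\big),\tag{8}$$
and all these vectors have squared norm at least $\nu$.

Replace $G$ by $A(I+\tau\Theta)A^{\mathsf H}$, differentiate at $\tau=0$, and write $\theta=\|\Theta\|_2$. Set
$$N=\sqrt\lambda\,(G+\lambda I)^{-1}A,\qquad D=A^{\mathsf H}(G+\lambda I)^{-1}A.$$
Then $NN^{\mathsf H}=E-E^2$ and $0\preceq D\preceq I$, and
$$\dot E=N\Theta N^{\mathsf H},\qquad\ddot E=-2N\Theta D\Theta N^{\mathsf H}.$$
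Since $\|N\|_F^2=K\nu$ and $\|N\|_2\le1$, the derivatives of order $j=1,2$ satisfy
$$\|E^{(j)}\|_*\le2K\nu\theta^j,\qquad\|E^{(j)}\|_F\le2\sqrt{K\nu}\,\theta^j.$$
Next,
$$K\dot\nu=\operatorname{tr}(I-2E)\dot E,\qquad K\ddot\nu=\operatorname{tr}(I-2E)\ddot E-2\|\dot E\|_F^2.$$
As $\|I-2E\|_2\le1$, this gives $|\nu^{(j)}|\le C\nu\theta^j$. Therefore
$$\sum_k\|v_k^{(j)}\|_2^2\le CK\nu\theta^{2j},$$
and likewise for the $v_k'$.

If $\|v\|_2^2\ge\nu$, the first two derivatives of $\log\|v\|_2^2$ are bounded in absolute value by
$$\frac{2\|\dot v\|_2}{\sqrt\nu}\qquad\text{and}\qquad\frac{2\|\ddot v\|_2}{\sqrt\nu}+\frac{2\|\dot v\|_2^2}\nu.$$
By (8) and the Cauchy–Schwarz inequality, $|\dot R|\le CK\theta$ and $|\ddot R|\le CK\theta^2$. The derivative $\dot R$ is real-linear in $\Theta$. It thus equals $K\operatorname{tr}Z_P\Theta$ for a Hermitian $Z_P$, and duality of norms gives $\|Z_P\|_*\le C$.

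These estimates hold for every $A$. At a point $\tau\in[0,1]$, apply them to the factor $A(I+\tau\Theta)^{1/2}$ and the direction $\Theta(I+\tau\Theta)^{-1}$, whose norm is at most $2\theta$. Taylor's theorem now gives the stated expansion.

Finally, fix $A$ and a direction $\Theta$. The entries of $E$ and $\dot E$ are polynomials in $\lambda$ of degree $O(K)$, divided by $\det(G+\lambda I)^2$. By (8), $\dot R$ is a sum of $2K$ rational functions of $\lambda$, each of degree $O(K)$. So each of the $r^2$ real coordinates of $Z_P$ is a rational function of degree $O(K^2)$, bounded by $C$ on $(0,\infty)$. It has $O(K^2)$ intervals of monotonicity, and hence total variation $O(K^2)$.

The nuclear norm is at most the sum of the absolute values of the entries. The curve $P\mapsto Z_P$ therefore has length $O(K^4)$ in that norm. Points spaced $1/K$ apart along it form the required net. ∎
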